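\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{outline}{Outline}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{Low Rank Approximation at Sublinear Cost\\
Beyond Semidefinite Matrices:\\
Diagonal Domination and a Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A near-optimal low rank approximation ({\em LRA}) of a symmetric positive
semidefinite matrix can be computed from a small fraction of its entries. For
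general matrices this is impossible, because a single large entry can stay
hidden. We prove that such an entry is the only obstruction in every class of real
square matrices closed under simultaneous permutations, principal submatrices,
direct sums, and Gaussian elimination with diagonal pivots. The $2\times2$
members of the class decide the matter. Suppose that their off-diagonal entries
exceed the larger diagonal entry by at most a factor $\gamma\ge1$ in absolute
value. Then, given $\gamma$, a randomized Cross-Approximation algorithm in exact
arithmetic computes a CUR approximation of rank $\rho$ whose Frobenius error is
within a factor $1+\epsilon$ from optimal. For large $n$ it reads
$O(n\rho(\gamma^2/\epsilon+\log n))$ entries of an $n\times n$ input, and in
general the first term cannot be improved. If no such $\gamma$ exists, then order
of $n^2$ entries must be read for any $\rho\ge2$ and any approximation factor. The
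first case covers unsymmetric classes such as sectorial matrices and inverses of
diagonally dominant matrices. In this case we also estimate the Frobenius error
of any given LRA within a factor $1\pm\epsilon$ at a cost nearly linear in $n$.
For semidefinite matrices this answers, up to logarithmic factors, a question of
Musco and Woodruff.
\end{abstract}

\section{Introduction}\label{sintr}

{\bf 1.1. Sublinear cost LRA: background and two questions.}
For an $n\times n$ matrix $M$ and a target rank $\rho$ write
\[
\tau=\tau_\rho(M):=\min_{\rank(X)\le\rho}\|M-X\|_F .
\]
We seek an approximation whose error is close to $\tau$, and we wish to find it at
{\em sublinear cost}, that is, with $o(n^2)$ accesses to entries and $o(n^2)$
flops.

Go, Luan, Pan, Svadlenka, and Zhao \cite{GLPSZ} contrast two facts. Every sublinear
cost algorithm fails on the family of {\em $\delta$-matrices} $\Delta_{i,j}$, which
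have a single nonzero entry 1. Yet {\em Cross-Approximation (C--A)} iterations
\cite{T00}, which read a few rows $R$ and columns $C$ and output a product $CUR$,
work well in practice. Those authors ask which inputs and which algorithms make
sublinear cost possible. They bound the error of a simple CUR algorithm in terms of the
conditioning of its factors and apply this bound to perturbed random matrices of
low rank.

The main known class on which the error $(1+\epsilon)\tau$ is reached for
{\em every} member, although the class has order of $n^2$ parameters, is that of
Symmetric Positive Semidefinite ({\em SPSD}) matrices \cite{MW17,BCW20}. The
algorithms for it rest on the square root $M^{1/2}$. Musco and Woodruff
\cite[Sec.~1.5]{MW17} left the following questions open.

\medskip
{\bf 1.} Does the result extend to a broader class? Does some parameter, possibly
a measure of diagonal dominance, determine how many entries are needed?

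{\bf 2.} Can one estimate the value $\tau^2$ for an SPSD matrix within a factor
$1\pm\epsilon$ in time linear in $n$? Their bound has order $n^{3/2}$.
\medskip

The authors of \cite[Sec.~1.4]{GLPSZ} likewise stress that the cost bound of
\cite{MW17} does not cover a posteriori estimation of the output error.

\medskip
\noindent{\bf 1.2. A dichotomy.}
If $m_{jj}\ne0$, let $M/j$ denote the matrix $M-M_{:,j}M_{j,:}/m_{jj}$ with its
vanishing $j$th row and column deleted. Call a class $\mathcal C$ of real square
matrices {\em closed} if it is preserved by
\begin{itemize}\itemsep0pt
\item[(C1)] simultaneous permutation of rows and columns,
\item[(C2)] passing to a principal submatrix,
\item[(C3)] forming direct sums, and
\item[(C4)] the elimination steps $M\mapsto M/j$.
\end{itemize}
Many classical matrix classes are closed (see Sec.~\ref{sclass}). Let
$\gamma(\mathcal C)$ be the least real $\gamma\ge1$ such that
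\[
\max\{|b|,|c|\}\le\gamma\max\{|a|,|d|\}\quad\text{for all}\quad
\begin{pmatrix}a&b\\c&d\end{pmatrix}\in\mathcal C,
\]
and let $\gamma(\mathcal C):=\infty$ if there is none.

\begin{theorem}\label{thdich}{\rm [Dichotomy.]}
Let $\mathcal C$ be a closed class, and consider its $n\times n$ members $M$.

(i) Let $\gamma(\mathcal C)<\infty$, and fix $\rho$ and $\epsilon$. Then
$O(n\log n)$ entries and $O(n\log^3n)$ flops suffice to compute, with a probability
at least $0.9$, a CUR approximation of rank at most $\rho$ with
$\|M-CUR\|_F^2\le(1+\epsilon)\tau^2$. The same holds for estimating $\|M-X\|_F^2$
within a factor $1\pm\epsilon$, for any $X$ of rank at most $\rho$ given in
factored form.

(ii) Let $\gamma(\mathcal C)=\infty$, $\rho\ge2$, and $\alpha\ge1$. Then any
randomized algorithm that outputs $X$ with $\|M-X\|_F\le\alpha\tau$, with a
probability at least $2/3$ for every $M$, reads $\Omega(n^2)$ entries in the worst
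case. The same holds for estimating $\|M\|_F$, the error of $X=0$, within a
factor $\alpha$.
\end{theorem}

Thus no closed class has intermediate complexity such as $n^{3/2}$. The hard
inputs of claim (ii) are sums of a fixed diagonal matrix and two scaled
$\delta$-matrices. Here are some instances, verified in Sec.~\ref{sclass}.

\begin{center}
\begin{tabular}{|l|c|c|}\hline
Class & $\gamma(\mathcal C)$ & Entries\\\hline
SPSD matrices & 1 & $O(n\log n)$\\
sectorial matrices of a fixed angle $\theta<\pi/2$ & $\le1+\tan\theta$ & $O(n\log n)$\\
row diagonally dominant matrices & 1 & $O(n\log n)$\\
inverses of row diagonally dominant matrices & 1 & $O(n\log n)$\\\hline
matrices with positive definite symmetric part & $\infty$ & $\Theta(n^2)$\\
$M$-matrices; inverse $M$-matrices; $P$-matrices & $\infty$ & $\Theta(n^2)$\\\hline
\end{tabular}
\end{center}

The fourth class contains the Green matrices $(I-P)^{-1}$ of all absorbing Markov
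chains, reversible or not. Among them, up to scaling, are the personalized
PageRank matrices of directed graphs.

\medskip
\noindent{\bf 1.3. The cost of LRA and of error estimation.}
A {\em Schur complement} of $M$ is hereafter any matrix obtained from $M$ in zero
or more steps (C4).

\begin{definition}\label{defdom}
For $\gamma\ge1$, a square matrix is {\em $\gamma$-dominated} if each of its Schur
complements $S=(s_{ij})$ satisfies
\begin{equation}\label{eqdom}
|s_{ij}|\le\gamma\max\{|s_{ii}|,|s_{jj}|\}\quad\text{for all }i,j .
\end{equation}
\end{definition}

By (C2) and (C4), all members of a closed class with finite $\gamma(\mathcal C)$ are
$\gamma(\mathcal C)$-dominated. Hence claim (i) of Thm.~\ref{thdich} follows from
our main result. It assumes no symmetry, definiteness, incoherence, or gap in the
singular values.

\begin{theorem}\label{thmain}
Let $n\ge2$, $1\le\rho\le n$, and $0<\epsilon\le1$. Suppose that we are given
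$\gamma$ and access to the entries of a $\gamma$-dominated $n\times n$ matrix $M$.
Write $h:=1/\epsilon+\log_2(\gamma n)$ and $k:=\rho h$.

(i) Alg.~\ref{algall} selects $O(k)$ columns $C$ and $O(k)$ rows $R$ of $M$ and
computes a nucleus $U$ of rank at most $\rho$ such that, with a probability at
least $0.9$,
\[
\|M-CUR\|_F^2\le(1+\epsilon)\tau^2 .
\]
It uses $O(\gamma^2nk^3+k^4h^2)$ flops and reads
\begin{equation}\label{eqcost}
O\big(\gamma^2n\rho/\epsilon+n\rho\log(\gamma n)+\rho^2h^4\big)
\end{equation}
entries. The last term can be dropped for $n\ge\rho h^3$.

(ii) Given any $X$ of rank at most $\rho$ in factored form, one can compute
$\|M-X\|_F^2$ within a factor $1\pm\epsilon$, with a probability at least $0.9$, by
reading $O(\gamma^2n/\epsilon^2+n\rho\log(\gamma n))$ entries and using
$O(\gamma^2n\rho^2\log^2(\gamma n)/\epsilon^2)$ flops.
\end{theorem}

Appendix~\ref{slower} shows that the terms $\gamma^2n\rho/\epsilon$ and
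$\gamma^2n/\epsilon^2$ are necessary for $\gamma$-dominated inputs, as long as they
do not exceed $n^2$, $n$ is large, and $\epsilon$ is small. This gives an answer
to Question 1, with $\gamma$ as the parameter. Claim (ii), applied to the output of
claim (i), answers Question 2 up to logarithmic factors (Cor.~\ref{cotau}).

The key step is Lemma~\ref{lediag}. Within $O(\rho\log(\gamma n))$ elimination steps
with random diagonal pivots we are likely to meet a Schur complement $S$ whose
{\em diagonal} has squared Euclidean norm at most $2\tau^2$. The norm $\|S\|_F$ can
still be far too large. By (\ref{eqdom}), however, the small diagonal gives an
explicit entrywise majorant for the error $M-X$ of {\em every} low rank matrix $X$.
This lets us sample exactly from the squared entries of $M-X$ with $O(\gamma^2n)$
accesses per sample. The samples supply pivots for C--A iterations, and the
acceptance rate of the sampler measures the error.

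The results have the following limits. Domination is a promise about the input and
cannot be tested at sublinear cost (compare $0$ with $\Delta_{i,j}$). The Frobenius
norm cannot be replaced by the spectral norm, even for SPSD inputs
\cite[Sec.~1.4]{MW17}. We do not know whether the logarithmic term of
(\ref{eqcost}) is needed, and we do not study rounding errors.

\medskip
\noindent{\bf 1.4. Related work.}
The closest papers concern SPSD matrices. Musco and Woodruff \cite{MW17} gave the
first sublinear cost algorithm with relative error and the lower bound
$\Omega(n\rho/\epsilon)$. Bakshi, Chepurko, and Woodruff \cite{BCW20} matched this
bound up to polylogarithmic factors and also treated distance matrices of negative
type. For SPSD inputs, bound (\ref{eqcost}) matches it up to a constant if
$\epsilon\le1/\log_2n$ and $n\ge\rho h^3$. Our flop count has a higher power of
$\rho/\epsilon$ in its leading term than that of \cite{BCW20}.
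Bhattacharjee, Epperly, Musco, and Tian \cite{BEMT26} give a fast length-squared
sampler for an SPSD matrix itself and deduce LRA with additive error. Our sampler
is in the same spirit but applies to $M-X$, whose norm can be arbitrarily smaller
than that of $M$. The deterministic algorithm of \cite{LP20} comes with an error
estimate, but its output is only guaranteed to be within a factor $n$ from optimal.

Diagonal pivoting for SPSD and diagonally dominant matrices is studied in
\cite{CKM20}, with entrywise error bounds. For SPSD matrices, pivots are drawn in
proportion to the diagonal entries in \cite{CETW23} and to their squares in
\cite{S24}. We use the latter rule. Random pivots for general matrices are studied
in \cite{GW26}; see also \cite{DG26}. The proof of Lemma~\ref{lediag} combines two
known devices: the comparison of adaptive sampling with volume sampling
\cite{DV06}, and bounding a product of successive errors by a determinant
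\cite{DPW13}. Claim (i) of Lemma~\ref{leloop} is the adaptive sampling argument of
\cite{FKV04,DRVW06}, in the two-sided form used for CUR in \cite{WZ13,BW17}.

Other sublinear cost results assume incoherent or sparse singular vectors
\cite{CD13,CY25}, concern semidefinite Toeplitz or Hankel matrices
\cite{MS24,KMS25}, or have an additive error proportional to $\|M\|_F$ \cite{BW18}.

\medskip
\noindent{\bf 1.5. Organization of the paper.}
Sec.~\ref{sbckgr} fixes notation, and Sec.~\ref{sclass} treats examples of closed
classes. We specify the algorithms in Sec.~\ref{salg} and prove the two claims of
Thm.~\ref{thmain} in Secs.~\ref{serr} and \ref{spost}. Sec.~\ref{sext} extends them
to low rank modifications. Appendix~\ref{shard} proves claim (ii) of
Thm.~\ref{thdich}, and Appendix~\ref{slower} proves the lower bounds in terms of
$\gamma$.

\section{Some background for LRA}\label{sbckgr}

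All matrices are real. We write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular
values of $M$, and $W_\rho$ for the {\em $\rho$-truncation} of the SVD of a matrix
$W$. By the Eckart--Young theorem, $W_\rho$ is a best approximation of rank at most
$\rho$, and $\tau^2=\sum_{i>\rho}\sigma_i^2$. A {\em CUR approximation} is a product
$CUR$ where $C$ consists of columns of $M$, $R$ consists of rows of $M$, and the
{\em nucleus} $U$ is arbitrary.

We work in exact real arithmetic. As usual, we charge $O(r^3)$ flops for the SVD of
an $r\times r$ matrix, and $O(1)$ for a draw from a finite distribution after
preprocessing of linear cost.

\begin{lemma}\label{levol}
If $\tau>0$ and $\rho\le K\le n$, then
\[
K!\sum_{|\mathcal J|=K}\det(M_{\mathcal J,\mathcal J})^2\le
e\sqrt K\,\tau^{2(K-\rho)}\prod_{i=1}^\rho(\tau^2+K\sigma_i^2).
\]
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, the sum of the squares of all $K\times K$ minors of
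$M$ is the coefficient of $x^K$ in $\prod_{i=1}^n(1+x\sigma_i^2)$. For every $x>0$
this coefficient is at most
\[
x^{-K}\prod_{i=1}^n(1+x\sigma_i^2)\le
x^{-K}\exp(x\tau^2)\prod_{i=1}^\rho(1+x\sigma_i^2).
\]
Substitute $x=K/\tau^2$ and $K!\le e\sqrt K\,(K/e)^K$.
\end{proof}

\section{Closed classes and dominated matrices}\label{sclass}

A real matrix $M$ is {\em sectorial of angle} $\theta\in[0,\pi/2)$ if
$\operatorname{Re}z^*Mz\ge0$ and
$|\operatorname{Im}z^*Mz|\le\tan\theta\cdot\operatorname{Re}z^*Mz$ for all complex
vectors $z$. For $\theta=0$ these are the SPSD matrices. A matrix is {\em row
diagonally dominant} if $|m_{ii}|\ge\sum_{l\ne i}|m_{il}|$ for all $i$.

\begin{theorem}\label{thex}
The following classes are closed:

(i) sectorial matrices of angle $\theta$, with $\gamma(\mathcal C)\le1+\tan\theta$;

(ii) row diagonally dominant matrices, with $\gamma(\mathcal C)=1$;

(iii) inverses of nonsingular row diagonally dominant matrices, with
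$\gamma(\mathcal C)=1$.
\end{theorem}

\begin{proof}
Properties (C1) and (C3) are clear in all three cases, and so is (C2) in cases (i)
and (ii).

(i) Extend a vector $z$, indexed by $i\ne j$, to a vector $\hat z$ with
$(M\hat z)_j=0$. Then $z^*(M/j)z=\hat z^*M\hat z$, which gives (C4). Now consider a
member $\left(\begin{smallmatrix}a&u+v\\u-v&d\end{smallmatrix}\right)$. Real vectors
$z$ show that $a,d\ge0$ and $|u|\le\sqrt{ad}$. The vectors $z=(x,y\sqrt{-1})$ show
that $2|vxy|\le(ax^2+dy^2)\tan\theta$ for all real $x$ and $y$. Hence
$|v|\le\sqrt{ad}\,\tan\theta$.

(ii) The value of $\gamma(\mathcal C)$ is clear. For $S=M/j$ and $i\ne j$,
\[
\sum_{l\ne i,j}|s_{il}|\le|m_{ii}|-|m_{ij}|+
\frac{|m_{ij}|}{|m_{jj}|}\big(|m_{jj}|-|m_{ji}|\big)
=|m_{ii}|-\frac{|m_{ij}m_{ji}|}{|m_{jj}|}\le|s_{ii}| .
\]

(iii) Let $M=A^{-1}$ and $x=M_{:,j}$, so that $(Ax)_i=0$ for $i\ne j$. If the
dominance is strict, this gives $|x_i|<\max_l|x_l|$ for all $i\ne j$. Hence
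$|m_{ij}|\le|m_{jj}|$, and by continuity this also holds without strictness. In
particular $m_{jj}\ne0$. By the block inversion formula, $M/j$ is the inverse of $A$
with its $j$th row and column deleted, which gives (C4). Likewise $a_{jj}\ne0$, and
deleting the $j$th row and column of $M$ leaves $(A/j)^{-1}$. So (C2) follows from
claim (ii).
\end{proof}

Column dominance is covered by transposition.

\begin{example}
For $i\ne j$ and any $t>0$, the matrix $I-t\Delta_{i,j}$ is an $M$-matrix and a
$P$-matrix, its inverse is $I+t\Delta_{i,j}$, and $I+t(\Delta_{i,j}-\Delta_{j,i})$
has symmetric part $I$. Thus the classes in the last two lines of our table have
$\gamma(\mathcal C)=\infty$ and contain the hard inputs of Appendix~\ref{shard}.
\end{example}

\begin{remark}
The dichotomy fails if any one of (C1), (C3), and (C4) is dropped. Tridiagonal
matrices violate only (C1). Matrices of rank 1 with no zero entry, together with
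the null matrices, violate only (C3). Both classes have $\gamma(\mathcal C)=\infty$,
but $3n$ entries determine their members. The matrices with
$|m_{ij}|\le\max\{|m_{ii}|,|m_{jj}|\}$ violate only (C4) and have
$\gamma(\mathcal C)=1$. They include the matrices ${\bf 11}^T-\Delta_{i,j}$, $i\ne j$,
which have rank 2 and cannot be recovered from $o(n^2)$ entries.
\end{remark}

\section{CUR LRA algorithms for dominated matrices}\label{salg}

In Secs.~\ref{salg}--\ref{spost} the matrix $M$ is $\gamma$-dominated. We keep the
vanishing rows and columns of its Schur complements, so that all of them have size
$n\times n$. This preserves (\ref{eqdom}).

\subsection{Random diagonal pivoting}

\begin{algorithm}\label{algdiag}
Write $S_0:=M$ and
\[
K:=\big\lceil\rho\log_2(6\gamma^2n^2)+\log_2(300\sqrt n)\big\rceil .
\]
For $t=0,1,\dots,K-1$ compute $D_t:=\sum_j(S_t)_{jj}^2$. If $D_t=0$, leave the loop.
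Otherwise draw $j$ with probability $(S_t)_{jj}^2/D_t$ and let
$S_{t+1}:=S_t-(S_t)_{:,j}(S_t)_{j,:}/(S_t)_{jj}$.

Choose $t$ with the least computed value $D_t$ and write $S:=S_t$. Output $D:=D_t$,
the diagonal entries $d_1,\dots,d_n$ of $S$, and the matrix $X_0:=M-S$ in factored
form.
\end{algorithm}

Only the diagonals and the pivot rows and columns of the matrices $S_t$ are formed.
This takes at most $(2K+1)n$ entries and $O(nK^2)$ flops. If $\mathcal J$ is the set
of the first $t$ pivots, then
$X_0=M_{:,\mathcal J}M_{\mathcal J,\mathcal J}^{-1}M_{\mathcal J,:}$ is a CUR
approximation. By (\ref{eqdom}),
\begin{equation}\label{eqenv}
s_{ij}^2\le\gamma^2(d_i^2+d_j^2),\qquad\text{and}\qquad
\|S_t\|_F^2\le2\gamma^2nD_t\ \text{ for every }t .
\end{equation}
In particular $M=X_0$ if $D=0$.

\subsection{Sampling from an error matrix}

\begin{algorithm}\label{algsmp}
The input consists of the output of Alg.~\ref{algdiag} with $D>0$, a matrix $X$ in
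factored form, and a number $\mu\ge0$. Write $Y:=X-X_0=(y_{ij})$,
\[
\omega_{ij}:=2\gamma^2(d_i^2+d_j^2)+2y_{ij}^2,\qquad
\Omega:=\sum_{i,j}\omega_{ij}=4\gamma^2nD+2\|Y\|_F^2 .
\]
Repeat the following {\em trial} until it returns a value. With probability
$\mu/(\Omega+\mu)$ return ``blank''. Otherwise draw $(i,j)$ with probability
$\omega_{ij}/\Omega$, read $m_{ij}$, and return $(i,j)$ with probability
$(m_{ij}-x_{ij})^2/\omega_{ij}$.
\end{algorithm}

The blank keeps the cost bounded when $X$ has rank above $\rho$ and is much closer
to $M$ than $M_\rho$ is.

\subsection{Cross-Approximation iterations}

\begin{algorithm}\label{algloop}{[A C--A loop with parameters $\mu$, $s$, and $w$.]}
The input is a CUR approximation $X$. Write $E:=M-X=(e_{ij})$.
\begin{enumerate}
\item {\em Vertical step.} Call Alg.~\ref{algsmp} $s$ times for $X$ and $\mu$. For
each returned pair $(i,j)$ append the $j$th column of $M$ to $C$.
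\item {\em Horizontal step.} Make $s$ new independent calls for the same $X$ and
$\mu$. For each returned pair $(i,j)$ append the $i$th row of $M$ to $R$.
\item {\em Nucleus.} Compute matrices $A\in\mathbb R^{n\times p}$ and
$B\in\mathbb R^{n\times q}$ whose columns are orthonormal bases for the ranges of $C$
and $R^T$. Denote their rows by $a_i^T$ and $b_j^T$. Draw $N:=\lceil wpq\rceil$
independent pairs $(i,j)$ with probabilities $\pi_{ij}:=\|a_i\|^2\|b_j\|^2/(pq)$.
Output $A$, $B$, and
\[
Z:=A^TXB+\frac1N\sum_{\text{drawn }(i,j)}\frac{e_{ij}}{\pi_{ij}}\,a_ib_j^T .
\]
(If $pq=0$, then $Z$ is empty and $AZB^T=0$.)
\end{enumerate}
\end{algorithm}

Every matrix $AWB^T$ is a CUR approximation. Its nucleus $C^+AWB^TR^+$, where $+$
marks the pseudo inverse, has rank at most $\rank(W)$.

\begin{algorithm}\label{algall}{[CUR LRA of a dominated matrix.]}
\begin{enumerate}
\item Run Alg.~\ref{algdiag}. If $D=0$, output the $\rho$-truncation of $X_0=M$ and
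stop.
\item Let $L:=\lceil\log_2(2\gamma^2n)\rceil$. For $r=0,\dots,L-1$ apply
Alg.~\ref{algloop} to $X_r$ with $\mu=\mu_r:=2^{L-r}D$, $s=16\rho$, and $w=8$, and
let $X_{r+1}:=AZB^T$.
\item Let $\eta:=\epsilon/1000$. Apply Alg.~\ref{algloop} to $X_L$ with
$\mu=\mu_L:=D$, $s=\lceil\rho/\eta\rceil$, and $w=\eta^{-2}$. Output $AZ_\rho B^T$.
\end{enumerate}
Abort if the number of entries or of flops exceeds 100 times the bound on its
expectation given in Sec.~\ref{sproof}.
\end{algorithm}

\section{The errors and the cost of the CUR LRA}\label{serr}

\subsection{An outline}

\begin{outline}{[Proof of claim (i) of Thm.~\ref{thmain}.]}
\begin{enumerate}\itemsep0pt
\item Show that $D\le2\tau^2$ with a probability at least $0.99$.
\item Find the output distribution of Alg.~\ref{algsmp} and bound its cost in terms
of $D$.
\item Bound the expected error after a single C--A loop.
\item Solve the resulting recurrence and add up the costs.
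\end{enumerate}
\end{outline}

\subsection{The diagonal of the Schur complement}

\begin{lemma}\label{lediag}
Alg.~\ref{algdiag} outputs $D\le2\tau^2$ with a probability at least $0.99$.
\end{lemma}

\begin{proof}
Each elimination step lowers the rank by 1. Hence $D=0$ if $\rank(M)<K$, and we can
assume that $\tau>0$ and $\rho<K\le n$.

Call a run {\em bad} if $D_t>2\tau^2$ for all $t<K$. A bad run has a sequence of $K$
distinct pivots, which form a set $\mathcal J$. The product of the pivot entries is
$\det M_{\mathcal J,\mathcal J}$. Hence the probability of this sequence equals
\begin{equation}\label{eqprob}
\frac{\det(M_{\mathcal J,\mathcal J})^2}{D_0D_1\cdots D_{K-1}} .
\end{equation}

We bound the denominator from below for every bad run. Let $t<\rho$. The matrix
$M-S_t$ has rank $t$, and so $\sigma_{t+1}^2\le\|S_t\|_F^2\le2\gamma^2nD_t$ by
(\ref{eqenv}). Since $\tau^2<D_t/2$ and $K\le n$, it follows that
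\[
\tau^2+K\sigma_{t+1}^2\le3\gamma^2n^2D_t .
\]
For $t\ge\rho$ use the bound $D_t>2\tau^2$. Altogether,
\[
D_0D_1\cdots D_{K-1}\ge(3\gamma^2n^2)^{-\rho}\,(2\tau^2)^{K-\rho}
\prod_{i=1}^\rho(\tau^2+K\sigma_i^2).
\]

Now sum (\ref{eqprob}) over the bad runs. Each set $\mathcal J$ occurs at most $K!$
times. By Lemma~\ref{levol}, the sum is at most
\[
e\sqrt K\,(3\gamma^2n^2)^\rho\,2^{\rho-K}\le
e\sqrt n\,(6\gamma^2n^2)^\rho\,2^{-K}\le e/300<0.01 .\qedhere
\]
\end{proof}

\begin{remark}
No similar bound holds for $\|S\|_F$ (cf.\ \cite{WZ13}). For $M=I+{\bf 11}^T$ and
$\rho=1$ we have $\tau^2=n-1$, and any $t$ diagonal pivots leave the matrix
$I+{\bf 11}^T/(t+1)$. Its squared norm is at least $(n-t)^2/(t+1)^2$. So the
diagonal pivots alone do not give an accurate LRA.
\end{remark}

\subsection{The distribution and the cost of a sample}

\begin{lemma}\label{lesmp}
Let $E:=M-X$, $\phi:=\|E\|_F^2$, and $\phi+\mu>0$.

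(i) Alg.~\ref{algsmp} returns $(i,j)$ with probability $e_{ij}^2/(\phi+\mu)$.

(ii) A trial reads at most one entry and returns a value with probability
$(\phi+\mu)/(\Omega+\mu)$. The expected number of trials is at most
$4+12\gamma^2nD/(\phi+\mu)$.

(iii) If $X-X_0$ is given by factors of inner dimension $r$, then after $O(nr^2)$
flops of preprocessing a trial takes $O(r^2)$ flops on the average.
\end{lemma}

\begin{proof}
We have $E=S-Y$, and so $e_{ij}^2\le2s_{ij}^2+2y_{ij}^2\le\omega_{ij}$ by
(\ref{eqenv}). Hence a trial is well defined. It returns $(i,j)$ with probability
$e_{ij}^2/(\Omega+\mu)$ and a blank with probability $\mu/(\Omega+\mu)$.
Furthermore $\|Y\|_F^2\le2\|S\|_F^2+2\phi\le4\gamma^2nD+2\phi$, and so
$\Omega\le12\gamma^2nD+4\phi$. Claims (i) and (ii) follow.

The distribution $\omega_{ij}/\Omega$ is a mixture of three distributions with known
weights. In two of them one index is uniform and the other is drawn in proportion
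to the squared diagonal entries of $S$. The third is proportional to $y_{ij}^2$.

To draw from the third, use QR factorization to write $Y=\sum_{l=1}^{r'}u_lv_l^T$
with orthonormal vectors $u_l$ and $r'\le r$. Draw $l$ in proportion to
$\|v_l\|^2$, and then draw $i$ and $j$ in proportion to $u_l(i)^2$ and $v_l(j)^2$.
Keep the pair with probability $y_{ij}^2/(r'\sum_lu_l(i)^2v_l(j)^2)$, which is at
most 1 by the Cauchy--Schwarz inequality. An attempt yields $(i,j)$ with
probability $y_{ij}^2/(r'\|Y\|_F^2)$, costs $O(r)$ flops, and reads no entry of
$M$. We need $r'$ attempts on the average.
\end{proof}

\subsection{The errors of a single C--A loop}

\begin{lemma}\label{leloop}
Apply Alg.~\ref{algloop} with $\mu>0$ to a fixed CUR approximation $X$, and write
\[
\phi:=\|M-X\|_F^2,\qquad F:=\min_{\rank(W)\le\rho}\|M-AWB^T\|_F^2,\qquad
\nu:=\|Z-A^TMB\|_F .
\]
Then

(i) $\EE F\le\tau^2+2\rho(\phi+\mu)/s$,

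(ii) $\EE\nu^2\le\phi/w$,

(iii) $\|M-AZB^T\|_F^2\le F+\nu^2$ and $\|M-AZ_\rho B^T\|_F\le\sqrt F+2\nu$.
\end{lemma}

\begin{proof}
(i) Let $V$ be any fixed matrix with at most $\rho$ orthonormal columns. With a call
of step 1 associate the matrix
\[
\xi:=(\phi+\mu)\,E_{:,j}V_{j,:}/\|E_{:,j}\|^2
\]
if the call returns a pair in column $j$, and $\xi:=0$ if it returns a blank. By
Lemma~\ref{lesmp}, column $j$ has probability $\|E_{:,j}\|^2/(\phi+\mu)$. Hence
$\EE\xi=EV$ and $\EE\|\xi\|_F^2\le(\phi+\mu)\|V\|_F^2\le\rho(\phi+\mu)$. Let $H$ be
the sum of $XV$ and the mean of the $s$ independent matrices $\xi$. Then $\EE H=MV$
and
\begin{equation}\label{eqH}
\EE\|MV-H\|_F^2\le\rho(\phi+\mu)/s .
\end{equation}
The columns of $H$ lie in the range of $A$, since those of $X$ and the appended
columns of $M$ do.

Choose for $V$ the $\rho$ top right singular vectors of $M$, and let the columns of
$Q$ be an orthonormal basis for the range of $H$. Then
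\[
\|M-QQ^TM\|_F^2\le\|M-HV^T\|_F^2=\tau^2+\|MV-H\|_F^2 .
\]
The calls of step 2 are independent of $Q$. So the argument for (\ref{eqH}) applies
to $M^T$, $X^T$, and $Q$ in place of $M$, $X$, and $V$. It gives a matrix $G$ with
columns in the range of $B$ and with $\EE\|M^TQ-G\|_F^2\le\rho(\phi+\mu)/s$. The
matrix $QG^T$ has the form $AWB^T$ with $\rank(W)\le\rho$. Therefore
\[
F\le\|M-QG^T\|_F^2=\|M-QQ^TM\|_F^2+\|Q^TM-G^T\|_F^2 ,
\]
and claim (i) follows.

(ii) Fix $A$ and $B$. A term $e_{ij}a_ib_j^T/\pi_{ij}$ has mean $A^TEB$, because
$a_ib_j^T=0$ wherever $\pi_{ij}=0$. Its expected squared norm is at most
$pq\,\phi$. Hence $\EE Z=A^TMB$ and $\EE\nu^2\le pq\,\phi/N\le\phi/w$.

(iii) Write $T:=A^TMB$ and $c:=\|M-ATB^T\|_F$. For every $W$,
\[
\|M-AWB^T\|_F^2=c^2+\|T-W\|_F^2 .
\]
Thus $F=c^2+\|T-T_\rho\|_F^2\ge c^2$, which gives the first bound. The second
follows from
\[
\|T-Z_\rho\|_F\le\nu+\|Z-Z_\rho\|_F\le\nu+\|Z-T_\rho\|_F\le2\nu+\|T-T_\rho\|_F
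\]
and the triangle inequality in the plane.
\end{proof}

\subsection{Proof of claim (i) of Thm.~\ref{thmain}}\label{sproof}

If $D=0$, the output is $M_\rho$. This is a CUR approximation for the pivot columns
and rows, since they span the column and row spaces of $M$. Now fix an outcome of
Alg.~\ref{algdiag} with $D>0$. All expectations below are conditioned on it.

\smallskip
{\em The error.} Write $\phi_r:=\|M-X_r\|_F^2$. By (\ref{eqenv}),
$\phi_0\le2\gamma^2nD\le\mu_0$. Lemma~\ref{leloop} for $s=16\rho$ and $w=8$ gives
\[
\EE\phi_{r+1}\le\tau^2+\tfrac14\EE\phi_r+\tfrac18\mu_r\qquad\text{for }r<L .
\]
Since $\mu_{r+1}=\mu_r/2$, induction shows that $\EE\phi_r\le2\tau^2+\mu_r$ for all
$r\le L$.

Suppose that $D\le2\tau^2$. Then $\EE\phi_L\le4\tau^2$, and in the last loop
\[
\EE F\le(1+12\eta)\tau^2,\qquad\EE\nu^2\le4\eta^2\tau^2 .
\]
Use the bound $(\sqrt F+2\nu)^2\le(1+\eta)F+8\nu^2/\eta$ and obtain
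\[
\EE\|M-AZ_\rho B^T\|_F^2\le\big((1+\eta)(1+12\eta)+32\eta\big)\tau^2
\le(1+57\eta)\tau^2 .
\]
The output has rank at most $\rho$, so its squared error is never below $\tau^2$. By
Markov's inequality, the excess is greater than $\epsilon\tau^2$ with a probability
at most $0.057$.

\smallskip
{\em The cost.} Each of $C$ and $R$ receives at most
$K+16\rho L+\lceil\rho/\eta\rceil=O(k)$ columns or rows. Together with
Alg.~\ref{algdiag}, this accounts for $O(nk)$ entries. By Lemma~\ref{lesmp}, the
expected number of trials is at most
\[
\sum_{r=0}^{L-1}32\rho\,\big(4+12\gamma^2n\,2^{r-L}\big)
+2\lceil\rho/\eta\rceil(4+12\gamma^2n)=O(\gamma^2n\rho/\epsilon).
\]
The nuclei use $O(k^2(L+\epsilon^{-2}))=O(k^2h^2)$ entries. The sum of these three
bounds is (\ref{eqcost}).

Each of the $L+1$ loops spends $O(nk^2)$ flops on orthogonalization and
preprocessing. Each trial, on the average, and each term of $Z$ cost $O(k^2)$ flops.
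So the expected number of flops is $O(\gamma^2nk^3+k^4h^2)$.

By Markov's inequality the algorithm aborts with a probability at most $0.02$. In
view of Lemma~\ref{lediag}, it fails with a probability at most
$0.01+0.057+0.02<0.1$.\qed

\section{A posteriori error estimation}\label{spost}

\begin{proof}[Proof of claim (ii) of Thm.~\ref{thmain}]
Run Alg.~\ref{algdiag}. If $D=0$, compute $\phi:=\|M-X\|_F^2=\|X_0-X\|_F^2$ from the
factors. Otherwise perform trials of Alg.~\ref{algsmp} with $\mu=0$ until
$s:=\lceil400/\epsilon^2\rceil$ of them have returned a pair. If this takes $N$
trials, output $s\,\Omega/N$.

Suppose that $0<D\le2\tau^2$. Since $\rank(X)\le\rho$, we have
$\phi\ge\tau^2\ge D/2$. By Lemma~\ref{lesmp}, a trial succeeds with probability
$p=\phi/\Omega\ge1/(4+24\gamma^2n)$. The number $N$ is a sum of $s$ independent
geometric variables, with $\EE N=s/p$ and variance at most $s/p^2$. By Chebyshev's
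inequality, $|pN/s-1|\le\epsilon/2$ with a probability at least $0.99$. In that case
the output $\phi/(pN/s)$ lies between $(1-\epsilon)\phi$ and $(1+\epsilon)\phi$.

The expected number of trials is $O(\gamma^2n/\epsilon^2)$, and a trial takes
$O(K^2)$ flops on the average. Abort when either count exceeds 100 times its bound.
The overall failure probability is at most $0.04$.
\end{proof}

\begin{corollary}\label{cotau}
For a $\gamma$-dominated matrix, and in particular for an SPSD matrix with
$\gamma=1$, one can compute $\tau^2$ within a factor $1\pm\epsilon$, with a
probability at least $0.8$, at the combined cost of the two claims of
Thm.~\ref{thmain}. For fixed $\gamma$, $\rho$, and $\epsilon$ this is $O(n\log n)$
entries and $O(n\log^3n)$ flops.
\end{corollary}

\begin{proof}
Apply claim (ii) to the output of claim (i), both with $\epsilon/3$ in place of
$\epsilon$.
\end{proof}

\section{Low rank modifications and hitting times}\label{sext}

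\begin{corollary}\label{comod}
Let $M=M'+W$, where $M'$ is $\gamma$-dominated and $W$ is a matrix of rank at most
$2\rho$ given in factored form. Then the conclusions of Thm.~\ref{thmain} hold for
$M$, except that the factors of $W$ are appended to $C$ and $R$.
\end{corollary}

\begin{proof}
We have $\tau_{3\rho}(M')\le\tau_\rho(M)$. Run Alg.~\ref{algdiag} on $M'$ with target
rank $3\rho$, and add $W$ to its output $X_0$. Then $M-X_0=S$ satisfies
(\ref{eqenv}), and $D\le2\tau_\rho(M)^2$ with a probability at least $0.99$. The
remaining proofs use domination only through these two facts.
\end{proof}

\begin{example}
Consider any irreducible Markov chain with transition matrix $P$ and stationary
distribution $\pi$. Let $m_{ij}$ be the expected time to reach state $j$ from state
$i$, with $m_{jj}=0$. The matrix $W:=(m_{i1}+m_{1j})$ has rank at most 2 and is
determined by one row and one column of $M$. The first row and column of $M'=M-W$
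vanish.

For $i,j\ne1$, the expected number of visits to $j$ before reaching 1, starting from
$i$, equals $\pi_j(m_{i1}+m_{1j}-m_{ij})$ \cite[Lemma 2.9]{AF02}. Hence the remaining
block of $M'$ is $-(\Pi(I-P'))^{-1}$, where $P'$ and $\Pi$ are $P$ and
$\operatorname{diag}(\pi)$ with the first row and column deleted. By
Thm.~\ref{thex}, $M'$ is 1-dominated. So Cor.~\ref{comod} applies, with $\gamma=1$,
to the matrix of hitting times of every strongly connected weighted directed graph.
\end{example}

\bigskip
\noindent{\bf\Large Appendix}
\appendix

\section{Hard inputs in a class with $\gamma(\mathcal C)=\infty$}\label{shard}

We prove claim (ii) of Thm.~\ref{thdich} by placing a version of the family of
$\delta$-matrices of \cite[Appendix A]{GLPSZ} inside $\mathcal C$. By (C1) and the
definition of $\gamma(\mathcal C)$, the class has a member
$\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ with
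$|b|>2\alpha^2\sqrt n\max\{|a|,|d|\}$. Let $\Lambda$ be the $n\times n$ diagonal
matrix whose first $\lfloor n/2\rfloor$ diagonal entries are $a$ and whose other
diagonal entries are $d$. Thus $|b|>2\alpha^2\|\Lambda\|_F$. For each of the
$N:=\lfloor n^2/4\rfloor$ pairs $i\le n/2<j$ write
\[
M^{i,j}:=\Lambda+b\Delta_{i,j}+c\Delta_{j,i}.
\]
These matrices and $\Lambda$ lie in $\mathcal C$ by (C1)--(C3).

Let an algorithm read at most $Q$ entries, and fix its random choices. For all but
at most $Q$ pairs $(i,j)$, it has the same output on $M^{i,j}$ as on $\Lambda$.

For $\rho\ge2$ we have $\alpha\tau_\rho(M^{i,j})\le\alpha\|\Lambda\|_F<|b|/2$, while
distinct matrices $M^{i,j}$ lie at distance greater than $|b|$. So that output is a
correct approximation for at most one pair. Averaging over the pairs and the random
choices gives $(Q+1)/N\ge2/3$.

Likewise $\|M^{i,j}\|_F\ge|b|>\alpha^2\|\Lambda\|_F$, so no number is within a factor
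$\alpha$ of both norms. An estimator that is correct on $\Lambda$ with a probability
at least $2/3$ is therefore correct on a random $M^{i,j}$ with a probability at most
$1/3+Q/N$. Hence $Q\ge N/3$.\qed

\section{Lower bounds for dominated matrices}\label{slower}

The first claim below extends to all $\gamma$ the bound $\Omega(n\rho/\epsilon)$,
which \cite{MW17} proves for SPSD matrices by hiding blocks in an identity matrix.

\begin{theorem}\label{thlow}
Consider randomized algorithms that succeed with a probability at least $2/3$ on
every $\gamma$-dominated $n\times n$ matrix $M$.

(i) Let $n\ge2000$, $1\le\rho\le n$, and $0<\epsilon\le1$. Computing $X$ of rank at
most $\rho$ with $\|M-X\|_F^2\le(1+\epsilon)\tau^2$ requires
$\Omega(\min\{n^2,\gamma^2n\rho/\epsilon\})$ entries in the worst case.

(ii) Let $\epsilon\le1/100$ and $\gamma^2\le\epsilon^2n$. Estimating $\|M\|_F^2$
within a factor $1\pm\epsilon$ requires $\Omega(\gamma^2n/\epsilon^2)$ entries in the
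worst case.
\end{theorem}

\begin{proof}
We use matrices $M=I+G$, where $G$ is supported on the positions $i\le n/2<j$ and
$|g_{ij}|\le\gamma$. For every pivot, its row or its column vanishes off the
diagonal. Hence all Schur complements are principal submatrices, and $M$ is
$\gamma$-dominated.

(i) We can assume that $\epsilon\ge\rho/n$, since raising $\epsilon$ to this value
makes the task easier and leaves the claimed bound equal to $n^2$. Write
\[
\beta^2:=101\,\epsilon n/\rho,\qquad s:=\lceil\beta/\gamma\rceil,\qquad
g:=\lfloor n/(2s)\rfloor .
\]
Then $\beta>10$ and $s^2\le(1.1\beta)^2\le123\,n/\rho$. It follows that $2s\le n$,
$g\ge n/(4s)$, and $g^2\ge\rho$. Since $s\le2\max\{1,\beta/\gamma\}$, we also have
$g^2=\Omega(\min\{n^2,\gamma^2n\rho/\epsilon\})$.

Fix $g^2$ disjoint $s\times s$ cells in the allowed positions and mark $\rho$ of them
uniformly at random. Fill each marked cell with the constant $\pm\beta/s$, with
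independent random signs, and let $G$ vanish elsewhere. Then $\rank(G)\le\rho$, and
so $\tau^2\le n$. The matrix $W:=G-X$ has rank at most $2\rho$, so that
$|\tr W|\le\sqrt{2\rho}\,\|W\|_F$ and
\[
\|M-X\|_F^2=n+2\tr W+\|W\|_F^2\ge n-4\rho+\tfrac12\|W\|_F^2 .
\]
Thus success implies that $\|W\|_F^2\le10\,\epsilon n<\rho\beta^2/10$. Call a marked
cell {\em recovered} if $W$ has squared norm less than $\beta^2$ on it. Success
requires more than $0.9\rho$ recovered cells.

Suppose that the algorithm inspects at most $g^2/10$ cells. The contents of the
cells are exchangeable, so on the average it inspects at most $\rho/10$ marked cells.
The sign of any other marked cell is independent of $X$, and at most one of the two
signs makes that cell recovered. Hence the expected number of recovered cells is at
most $0.55\rho$. By Markov's inequality, the probability of success is at most
$0.55/0.9<2/3$.

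(ii) Let $N:=\lfloor n^2/4\rfloor$ and $p:=n/(\gamma^2N)$. Here $n\ge10^4$, and so
$p<1/1000$. Let the $N$ allowed entries of $G$ be independent and take the values
$\gamma$ and 0. In one experiment the value $\gamma$ has probability $p$, and in
another it has probability $(1+40\epsilon)p$.

Then $\|M\|_F^2$ has mean $2n$ or $(2+40\epsilon)n$, respectively, and variance at
most $1.4\gamma^2n\le1.4\epsilon^2n^2$. With a probability at least $0.99$ it is at
most $(2+15\epsilon)n$ in the first experiment and at least $(2+25\epsilon)n$ in the
second. Since $(1+\epsilon)(2+15\epsilon)<(1-\epsilon)(2+25\epsilon)$, the estimator
identifies each experiment with a probability greater than $0.65$.

The Kullback--Leibler divergence between the two laws of an entry is at most
$(40\epsilon p)^2/(p(1-p))=O(\epsilon^2p)$. By the chain rule and Pinsker's
inequality, the estimator reads $\Omega(1/(\epsilon^2p))=\Omega(\gamma^2n/\epsilon^2)$
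entries.
\end{proof}

\end{document}
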